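# Below $\sqrt{dT}$: The Easiest Action Sets for Linear Bandits with Parameter Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear bandits with parameter noise, action $a$ earns $a^\top\theta_t\in[-1,1]$, where the vectors $\theta_t$ are i.i.d. The best minimax regret known for any action set spanning $\mathbb R^d$ is of order $\sqrt{dT}$. We show that this is not a floor. On the convex hull of $k$ orthogonal $m$-dimensional Euclidean balls, we determine the minimax regret for all $k$, $m\ge2$ and $T$, up to a factor $\sqrt{\log 2k}$. For long horizons it is $\widetilde\Theta\big(\sqrt{(m+k\sqrt m)T}\big)$, which can be as small as $\widetilde\Theta(d^{1/3}\sqrt T)$. In the other direction, every spanning action set has regret $\Omega(\min\{T,d^{1/4}\sqrt T\})$. For pure exploration we find the floor up to universal constants: the easiest action set requires $\Theta(\sqrt d/\varepsilon^2)$ rounds to reach simple regret $\varepsilon$. With additive noise, every action set requires $\Omega(d/\varepsilon^2)$ rounds.

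## 1 Introduction

Linear bandits model repeated decisions in which each option is a feature vector, as in recommendation or advertising. In every round the learner selects $a_t$ from a set $\mathcal A\subseteq\mathbb R^d$ and sees one number, its reward. A basic goal of the theory is to understand how the shape of $\mathcal A$ affects the regret.

The answer depends on how the reward is generated. In the *additive noise* model it is $a_t^\top\theta^\star+\eta_t$. In the *adversarial* model it is $a_t^\top\theta_t$ for an arbitrary sequence $\theta_t$. The *parameter noise* model is the special case of the latter in which the $\theta_t$ are i.i.d. (Lattimore and Szepesvári, 2020, Chapter 29).

Ezer, Peled-Cohen and Mansour (2026) studied this last model. In the worst case over the noise, their rates are $d\sqrt T$ for the hardest action sets and $\sqrt{dT}$ for $\ell_p$ balls with $p\le2$. The improvement has a simple source. Bounded rewards on the Euclidean ball force the coordinates of $\theta_t$ to share one unit of variance. Thus the action set limits the noise that the learner faces.

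This raises a question opposite to the usual one: **how easy can a $d$-dimensional action set be?**

The natural guess is $\sqrt{dT}$. This is the rate for $d$ independent arms, and a spanning set contains $d$ linearly independent actions. A smaller rate, valid for all $T$, would also mean that the learner plays well before it has seen $d$ numbers, with no sparsity assumption on $\theta^\star$.

We show that the guess is wrong. Split the coordinates into $k$ groups of size $m$, and consider the *group ball*
$$
\mathcal G_{k,m}=\Big\{a=(a^{(1)},\dots,a^{(k)})\in(\mathbb R^m)^k:\ \sum_{i=1}^k\|a^{(i)}\|_2\le1\Big\},\qquad d=km.
$$
It equals the $\ell_1$ ball when $m=1$ and the $\ell_2$ ball when $k=1$. Both endpoints have regret $\widetilde\Theta(\sqrt{dT})$, yet sets between them are polynomially easier. The reason is that the *value* of a group is much cheaper to learn than its best *action*, and only one group needs to be learned well.

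### Our Contributions

Our results are summarized in Table 1.

1. We give an efficient algorithm for $\mathcal G_{k,m}$ (Theorem 3.1). For a suitable group size, its regret is $O((d\log d)^{1/3}\sqrt T)$ at every horizon (Corollary 3.2).
2. We prove a lower bound for $\mathcal G_{k,m}$ that matches Theorem 3.1 at every horizon, up to a factor $\sqrt{\log 2k}$ (Theorem 4.4).
3. We prove a lower bound for *every* spanning action set (Theorem 4.1). For simple regret it is attained up to a constant (Theorem 3.4). For cumulative regret it leaves the best exponent of $d$ between $1/4$ and $1/3$, and we do not close this gap.

**Table 1.** Summary of the results. Regret is capped at order $T$, and simple regret at order $1$.

| Action set | Criterion | Rate | Theorem |
|---|---|---|---|
| $\mathcal G_{k,m}$ | Regret | $\widetilde\Theta\big(\sqrt{mT}+\min\{k^{1/3}T^{2/3},\,m^{1/4}\sqrt{kT}\}\big)$ | 3.1, 4.4 |
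| $\mathcal G_{k,m}$, $m\approx d^{2/3}$ | Regret | $\widetilde\Theta(d^{1/3}\sqrt T)$ | 3.1, 4.4 |
| Any spanning set | Regret | $\Omega(d^{1/4}\sqrt T)$ | 4.1 |
| $\mathcal G_{k,m}$, $m\approx\sqrt d$ | Simple regret | $O(d^{1/4}/\sqrt T)$ | 3.4 |
| Any spanning set | Simple regret | $\Omega(d^{1/4}/\sqrt T)$ | 4.1 |

### 1.1 Previous Work

**Parameter noise and adversarial linear bandits.** Regret $\widetilde O(\sqrt{dT})$ is known for the Euclidean ball (Bubeck et al., 2012), for $\ell_p$ balls with $p\le2$ (Bubeck et al., 2018), and for certain strongly convex sets (Kerdreux et al., 2021). Ezer et al. (2026) obtained variance-dependent bounds for $\ell_p$ balls by exploring and then committing. The last step of our algorithm follows their approach. Kerdreux et al. also prove bounds of order $d^{1/p}T^{1-1/p}$ for $p>2$. These have a smaller power of $d$, but are never below $\min\{T,\sqrt{dT}\}$.

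The lower bounds of Shamir (2015), Bubeck et al. (2018), Ezer et al. (2026) and Jacobsen et al. (2026) concern specific sets. Theorem 4.4 borrows from the first two the use of a coordinate with large mean and large variance. We know of no earlier spanning set with minimax regret $o(\sqrt{dT})$ for $T\ge d$, and of no earlier dimension-dependent lower bound for all sets in these models.

**Additive noise.** The closest work is by Maiti, Xu and Jamieson (2026), on best arm identification with additive noise. They use a union of orthogonal Euclidean balls to separate adaptive from non-adaptive sampling. Their learner estimates the norm of each group with random sign vectors and then learns one group, using about $(km+m^2)/\varepsilon^2$ samples. We take the action set and this plan from them.

They also prove that every spanning set needs $\Omega(d/\varepsilon^2)$ samples, so the phenomenon we study cannot occur in their model. Moreover, sampling only along random directions is too costly for cumulative regret, for which we need a second estimator.

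**Estimating norms and values.** Random sign sketches of the Euclidean norm are due to Alon et al. (1999). Our second estimator is a one-step bias correction of a quadratic functional, in the spirit of Bickel and Ritov (1988). Estimating the optimal value of a bandit problem is studied by Kong et al. (2020) and in arXiv:2612.11476. We also use median elimination (Even-Dar et al., 2002) and phase-dependent confidence levels (Auer and Ortner, 2010).

## 2 Preliminaries

**Learning model.** The action set $\mathcal A\subset\mathbb R^d$ is compact and spans $\mathbb R^d$, with $d\ge2$. A distribution $\nu$ is *admissible* if $\max_{a\in\mathcal A}|a^\top\theta|\le1$ almost surely for $\theta\sim\nu$. Its mean is $\theta^\star$. In round $t=1,\dots,T$, a possibly randomized learner chooses $a_t\in\mathcal A$ and observes $X_t=a_t^\top\theta_t$, for a fresh draw $\theta_t\sim\nu$.

Let $\Delta_a=\max_{b\in\mathcal A}(b-a)^\top\theta^\star$. The *regret* is $\mathbb E\sum_t\Delta_{a_t}$. If the learner recommends $\hat a\in\mathcal A$ after round $T$, its *simple regret* is $\mathbb E\Delta_{\hat a}$. We write $R_T^\star(\mathcal A)$ and $S_T^\star(\mathcal A)$ for the minimax values over admissible $\nu$.

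Recommending a uniformly chosen past action shows that $R_T^\star\ge TS_T^\star$. Both quantities are invariant under invertible linear maps of $\mathcal A$. Neither increases when coordinates are deleted, since this amounts to restricting $\theta$ to vanish on them.

**Notations.** The norm $\|\cdot\|$ is Euclidean. We set $u(v)=v/\|v\|$, and let $u(0)$ be any unit vector. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\lesssim$ hides such a constant.

On $\mathcal G_{k,m}$, admissibility means that $\|\theta^{(i)}\|\le1$ for every $i$. Let $\mu_i$ and $\Sigma_i$ be the mean and covariance of $\theta^{(i)}$, so that $\operatorname{tr}\Sigma_i\le1$. Let $\rho_i=\|\mu_i\|$. The optimal value is $\rho^\star=\max_i\rho_i$. To *play $v$ in group $i$* is to choose the action equal to $v$ on that group and zero elsewhere.

**G-optimal design.** By Kiefer and Wolfowitz (1960), after a linear change of coordinates we have $\|a\|\le1$ on $\mathcal A$, and there is a distribution $\pi$ on the unit vectors of $\mathcal A$ with $\mathbb E_{b\sim\pi}bb^\top=I/d$. We then call $\mathcal A$ *normalized*. The set $\mathcal G_{k,m}$ is normalized, with $\pi$ uniform on the standard basis.

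**Medians.** Suppose each of $\kappa$ independent variables lies in a given interval with probability at least $3/4$. By Hoeffding's inequality, their median lies in it with probability at least $1-e^{-\kappa/8}$.

## 3 Algorithms and Proof Sketches

We give one algorithm for regret and one for simple regret. Complete proofs are in Appendices A and B.

### 3.1 NOSE

NOSE is a successive elimination algorithm whose arms are the groups. It uses the three procedures in Algorithm 1. The first estimates $\mu_i$. The other two estimate $\rho_i^2$, given an accuracy $\varepsilon$ and a guess $s$ of the scale of $\rho_i$.

> **Algorithm 1: Estimation within group $i$**
>
> **PROBE$(N)$.** Draw $z_1,\dots,z_N$ independently and uniformly from $\{\pm1\}^m$. Play each $z_j/\sqrt m$ once, with reward $X_j$. Return $\hat\mu=\frac{\sqrt m}{N}\sum_jX_jz_j$.
>
> **SKETCH$(\varepsilon,s)$.** Repeat the following $\lceil1200s^2/\varepsilon^2\rceil$ times and return the average of the records.
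> 1. Draw $z$ uniformly from $\{\pm1\}^m$.
> 2. Play $z/\sqrt m$ for two batches of $\lceil1/s^2\rceil$ rounds, with average rewards $\bar X,\bar X'$.
> 3. Record $m\bar X\bar X'$.
>
> **REFINE$(\varepsilon,s)$.** Let $N=\lceil50\sqrt m/(\varepsilon s)\rceil$ and $N'=\lceil1600/\varepsilon^2\rceil$.
> 1. Obtain $\hat\mu,\hat\mu'$ from two calls to PROBE$(N)$, and set $v=(\hat\mu+\hat\mu')/2$.
> 2. Play $u(v)$ for $N'$ rounds, with average reward $\bar X$.
> 3. Return $2\|v\|\bar X-\hat\mu^\top\hat\mu'$.

Throughout, $\varepsilon_\ell=2^{-\ell}$.

> **Algorithm 2: NOSE (NOrm-based Successive Elimination)**
>
> **Input:** number of phases $L$. The run is cut off after $T$ rounds.
> 1. Set $I\gets[k]$, and $r_i\gets0$ for all $i$.
> 2. For $\ell=1,\dots,L$, with $\kappa_\ell=\lceil8\log(2k\,4^{L-\ell})\rceil$:
>    - For each $i\in I$, set $s=r_i+2\varepsilon_\ell$. Make $\kappa_\ell$ calls to SKETCH$(\varepsilon_\ell,s)$ if $\varepsilon_\ell\ge1/\sqrt m$, and to REFINE$(\varepsilon_\ell,s)$ otherwise. Let $U_i$ be the median output.
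>    - For each $i\in I$, replace $r_i$ by the point of $[r_i-2\varepsilon_\ell,\,r_i+2\varepsilon_\ell]\cap[0,1]$ closest to $\sqrt{\max\{U_i,0\}}$.
>    - Remove from $I$ every $i$ with $r_i<\max_{j\in I}r_j-2\varepsilon_\ell$.
> 3. Pick any $i\in I$ and set $s=r_i+2\varepsilon_{L+1}$. Obtain $v$ from PROBE$(\lceil\sqrt{mT}/s\rceil)$. Play $u(v)$ in group $i$ for $T$ rounds.

**Theorem 3.1.** *Let $k'=k\log(2k)$. With a choice of $L$ depending only on $k,m,T$, the regret of NOSE on $\mathcal G_{k,m}$ under any admissible distribution is*
$$
O\Big(\sqrt{mT}+\min\big\{k'^{1/3}T^{2/3},\ m^{1/4}\sqrt{k'T}\big\}\Big).
$$

Take $m=\lceil(d\log d)^{2/3}\rceil$ and $k=\lceil d/m\rceil$, so that $k'\sqrt m\lesssim m$. Deleting the $km-d$ surplus coordinates gives the following.

**Corollary 3.2.** *For every $d\ge2$ there is a symmetric convex body $\mathcal A\subset\mathbb R^d$ such that $R_T^\star(\mathcal A)\le C(d\log d)^{1/3}\sqrt T$ for all $T$.*

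#### 3.1.1 Analysis and proof sketch

The two norm estimators have the same accuracy.

**Lemma 3.3.** *Let $2\varepsilon\le s\le2$ and $\rho_i\le s$. The output $U$ of either SKETCH$(\varepsilon,s)$ or REFINE$(\varepsilon,s)$ satisfies $\mathbb E(U-\rho_i^2)^2\le\varepsilon^2s^2/100$.*

They differ in cost. SKETCH takes $O(1/\varepsilon^2)$ rounds, independently of $m$. This is where parameter noise matters: a random direction shrinks the signal by $\sqrt m$, but it shrinks the noise by the same factor. However, each of these rounds may incur constant regret, so SKETCH alone leads to a $T^{2/3}$ rate.

REFINE first spends regret $\sqrt m/\varepsilon$ to find an action whose gap is about $\sqrt m\,\varepsilon$. It then plays that action $1/\varepsilon^2$ times, which also costs $\sqrt m/\varepsilon$. The average reward underestimates $\rho_i$ by the gap, which is much larger than $\varepsilon$. The correction in step 3 replaces this bias by the inner product of two independent errors, which is smaller by a factor $\sqrt m$.

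Eliminating groups down to accuracy $\varepsilon$ therefore costs about $k\min\{1/\varepsilon^2,\sqrt m/\varepsilon\}$. Committing to a survivor costs $T\varepsilon+\sqrt{mT}$. Optimizing $\varepsilon$ gives the theorem.

### 3.2 HALVE

For simple regret only the number of rounds matters, so SKETCH suffices. Let NORM$(n)$ be step 2 of NOSE, run on a single group with $k=1$ and always using SKETCH, with $L$ chosen to fit a budget of $n$ rounds. It returns the final $r_i$.

> **Algorithm 3: HALVE**
> 1. Set $I_0=[k]$.
> 2. For $j=0,1,\dots$, while $|I_j|>1$: run NORM$(n_j)$ on each group in $I_j$, where $n_j=\frac T{8k}(3/2)^j$. Let $I_{j+1}$ contain the $\lfloor|I_j|/2\rfloor$ groups with the largest outputs.
> 3. In the remaining group, obtain $v$ from PROBE$(\lceil T/2\rceil)$ and recommend $u(v)$.

**Theorem 3.4.** *On $\mathcal G_{k,m}$, HALVE uses at most $T$ rounds and has simple regret $O\big(\sqrt{(k+m)/T}\big)$ under any admissible distribution.*

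## 4 Lower Bounds

We state one lower bound for arbitrary sets and a sharper one for group balls. Both are proved in Appendix C. They use almost surely bounded rewards, and so also apply to the adversarial model.

**Theorem 4.1.** *Let $\mathcal A\subset\mathbb R^d$ be normalized, and let $w^2=\mathbb E\max_{a\in\mathcal A}(a^\top g)^2$ for $g\sim\mathcal N(0,I)$. For every $T\ge1$,*
$$
\frac{R_T^\star(\mathcal A)}T\ \ge\ S_T^\star(\mathcal A)\ \ge\ c\min\Big\{1,\ \frac{\max\{w,\sqrt d/w\}}{\sqrt T}\Big\}.
$$

The two terms reflect a tradeoff. A set with small $w$ admits Gaussian-like noise of size $1/w$ in every direction, which hides a signal planted at a random design point. A set with large $w$ suppresses this noise, but it is then so rich that the learner needs about $w^2$ measurements to find a good action.

Every spanning set can be normalized, and $\max\{w,\sqrt d/w\}\ge d^{1/4}$. Theorem 3.4 with $k=m=\lceil\sqrt d\rceil$ matches this bound.

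**Corollary 4.2.** *For all $d\ge2$ and $T\ge1$, with the infimum over compact spanning sets in $\mathbb R^d$,*
$$
\inf_{\mathcal A}S_T^\star(\mathcal A)=\Theta\big(\min\{1,d^{1/4}/\sqrt T\}\big).
$$

**Remark 4.3.** A set of $K$ actions has $w^2\lesssim\log K$, so its regret is $\Omega(\min\{T,\sqrt{dT/\log K}\})$. Thus a polynomial improvement over $\sqrt{dT}$ requires $\exp(d^{\Omega(1)})$ actions. The factor $\sqrt{\log K}$, which multiplies the upper bound of Ezer et al. (2026), here divides the lower bound.

**Theorem 4.4.** *For all $k\ge1$, $m\ge2$ and $T\ge1$,*
$$
R_T^\star(\mathcal G_{k,m})\ge c\min\Big\{T,\ \sqrt{mT}+\min\big\{k^{1/3}T^{2/3},\,m^{1/4}\sqrt{kT}\big\}\Big\}.
$$

In the hard instance all groups have the same value, and each has its own unknown direction. To rule out that a group is better by $\varepsilon$, the learner must give it total weight about $1/\varepsilon^2$. It cannot do so without paying the regret of an $m$-dimensional ball over that many rounds, which is $\min\{1/\varepsilon^2,\sqrt m/\varepsilon\}$. A noise component shared by all groups prevents it from saving by mixing groups.

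**Remark 4.5.** Unequal groups do not improve the exponent $1/3$. Let their sizes be $m_1\ge m_2\ge\dots\ge2$, and suppose the minimax regret at some $T\ge d^{3/2}$ is $\sqrt{GT}$. Deleting coordinates gives $\mathcal G_{j,m_j}$, so Theorem 4.4 yields $m_j\lesssim\min\{G,G^2/j^2\}$. Summing over $j$ gives $d\lesssim G^{3/2}$.

## 5 Discussion

Under parameter noise, the dimension of the action set is not a lower bound on the number of rounds needed to learn it. Its square root is, and that bound is attained. The gain carries over to cumulative regret at every horizon.

The main remaining question is the best exponent of $d$ for cumulative regret. We have shown that it lies in $[1/4,1/3]$, and that it is $1/3$ among group balls. Our algorithms also rely on the reward distribution being fixed, and we make no claim about upper bounds in the adversarial model.

## A Regret Bound Proof for NOSE

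We first analyze the estimators, then the elimination, and finally the regret.

### A.1 The estimators

Fix a group and drop its index. For $z$ uniform on $\{\pm1\}^m$ and fixed $x,y\in\mathbb R^m$,
$$
\mathbb E(z^\top x)^2(z^\top y)^2=\|x\|^2\|y\|^2+2(x^\top y)^2-2\sum_jx_j^2y_j^2\le3\|x\|^2\|y\|^2.\tag{1}
$$

**Lemma A.1.** *The output of PROBE$(N)$ has mean $\mu$ and covariance at most $3I/N$. In particular, $\mathbb E\|\hat\mu-\mu\|^2\le3m/N$.*

*Proof.* The output averages $N$ independent copies of $zz^\top\theta$, whose mean is $\mu$. For a unit vector $e$, (1) gives $\mathbb E(e^\top zz^\top\theta)^2\le3$. ∎

**Lemma A.2.** *For every $v$, we have $\rho-u(v)^\top\mu\le2\|v-\mu\|$. If $\rho>0$, then also $\rho-u(v)^\top\mu\le2\|v-\mu\|^2/\rho$.*

*Proof.* By the triangle inequality,
$$
\|\rho\,u(v)-\mu\|\le\big|\rho-\|v\|\big|+\|v-\mu\|\le2\|v-\mu\|.
$$
The gap equals $u(v)^\top(\rho\,u(v)-\mu)$. When $\rho>0$, it also equals $\|\rho\,u(v)-\mu\|^2/(2\rho)$. ∎

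*Proof of Lemma 3.3.* A record of SKETCH is $(z^\top\bar\theta)(z^\top\bar\theta')$, where $\bar\theta,\bar\theta'$ are the batch averages of the reward vectors. The three variables $z,\bar\theta,\bar\theta'$ are independent, so the record has mean $\rho^2$. Moreover,
$$
\mathbb E\|\bar\theta\|^2\le\rho^2+s^2\operatorname{tr}\Sigma\le2s^2.
$$
By (1), the record has second moment at most $12s^4$. Averaging at least $1200s^2/\varepsilon^2$ independent records proves the claim.

For REFINE, let $\bar\theta$ be the average reward vector in the last $N'$ rounds. Then
$$
U-\rho^2=2v^\top(\bar\theta-\mu)-(\hat\mu-\mu)^\top(\hat\mu'-\mu).
$$
The first term has mean zero given $\hat\mu,\hat\mu'$, so the two terms are orthogonal in $L^2$. Lemma A.1 and $N\ge100/s^2$ give
$$
\mathbb E\,v^\top\Sigma v\le\rho^2+\frac3{2N}\le2s^2.
$$
The second term has second moment $\operatorname{tr}(\operatorname{Cov}(\hat\mu)^2)\le9m/N^2$. Hence
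$$
\mathbb E(U-\rho^2)^2\le\frac{8s^2}{N'}+\frac{9m}{N^2}\le\Big(\frac8{1600}+\frac9{2500}\Big)\varepsilon^2s^2\le\frac{\varepsilon^2s^2}{100}.\qquad∎
$$

### A.2 The elimination

For the analysis we let NOSE run to completion, and count regret only in the first $T$ rounds. We regard step 3 as phase $L+1$. In every phase, $2\varepsilon_\ell\le s\le2$.

A phase $\ell\le L$ *fails* if one of its updated estimates has $|r_i-\rho_i|>\varepsilon_\ell$. Let $F$ be the first phase that fails, with $F=L+1$ if none does. The clipping in step 2 limits the damage of a failure, which lets us avoid factors of $\log T$.

**Lemma A.3.** *At the start of phase $\ell\le L+1$, let $\eta=\varepsilon_{\min\{\ell,F\}}$. Every active group $i$, with its scale $s=r_i+2\varepsilon_\ell$, satisfies*
$$
|r_i-\rho_i|\le6\eta,\qquad|s-\rho_i|\le6\eta,\qquad\rho^\star-\rho_i\le8\eta.
$$
*Moreover, $\mathbb E\varepsilon_F\le2\varepsilon_L$.*

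*Proof.* Let $f=\min\{\ell,F\}$. No phase before $f$ fails, so none of them removes an optimal group. Therefore, at the start of phase $f$, each active group has
$$
|r_i-\rho_i|\le\varepsilon_{f-1}=2\eta,\qquad\rho^\star-\rho_i\le4\varepsilon_{f-1}=8\eta.
$$
For $f=1$ these hold because $r_i=0$ and $0\le\rho_i\le1$. Afterwards the active set only shrinks, and phase $j$ moves $r_i$ by at most $2\varepsilon_j$. Since $\sum_{j=f}^{\ell}2\varepsilon_j\le4\eta$, the three inequalities follow.

Now let $\ell\le L$, and condition on a history with no failure before phase $\ell$. Then $\rho_i\le s\le\rho_i+4\varepsilon_\ell$. By Lemma 3.3, Chebyshev's inequality and the median bound, with probability at least $1-e^{-\kappa_\ell/8}$,
$$
|U_i-\rho_i^2|\le\varepsilon_\ell s/5\le\varepsilon_\ell\max\{\rho_i,\varepsilon_\ell\}.
$$
Let $q=\sqrt{\max\{U_i,0\}}$. We have
$$
|U_i-\rho_i^2|\ge|q^2-\rho_i^2|\ge|q-\rho_i|\max\{\rho_i,|q-\rho_i|\},
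$$
so on this event $|q-\rho_i|\le\varepsilon_\ell$. The clipping interval contains $\rho_i$, so clipping does not increase the error. A union bound over the groups gives $\mathbb P(F=\ell)\le4^{\ell-L}/2$. Thus
$$
\mathbb E\varepsilon_F\le\varepsilon_{L+1}+\frac12\sum_{\ell=1}^L2^{-\ell}4^{\ell-L}\le2\varepsilon_L.\qquad∎
$$

### A.3 The regret

We assign a *charge* to each round of phase $\ell$ in group $i$. A round that plays a random sign vector is charged $12s$. A round that plays $u(v)$ is charged $20\varepsilon_\ell+4\|v-\mu_i\|^2/s$.

**Lemma A.4.** *The gap of every round is at most its charge plus $20\varepsilon_F$.*

*Proof.* By Lemma A.3, any action in group $i$ has gap at most
$$
\rho^\star+\rho_i\le2\rho_i+8\eta\le2s+20\eta.
$$
Consider the action $u(v)$. If $\rho_i<6\eta$, the middle bound is at most $20\eta$. Otherwise $s\le2\rho_i$, and Lemma A.2 bounds the gap by $8\eta+4\|v-\mu_i\|^2/s$. The claim follows for both kinds of round from $\eta\le\varepsilon_\ell+\varepsilon_F$ and $\varepsilon_\ell\le s/2$. ∎

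*Proof of Theorem 3.1.* We bound the expected charge of each call, given the history before it. Since $2\varepsilon\le s\le2$, SKETCH takes $O(1/\varepsilon^2)$ rounds, each charged at most $24$. By Lemma A.1, the expected charge of REFINE is at most
$$
24Ns+N'\Big(20\varepsilon+\frac{6m}{Ns}\Big)\lesssim\frac{\sqrt m}{\varepsilon}.
$$
A call in phase $\ell$ therefore has expected charge $O(b_\ell)$, where $b_\ell=\min\{\varepsilon_\ell^{-2},\sqrt m/\varepsilon_\ell\}$. We have $b_{\ell+1}\ge2b_\ell$ and $\kappa_\ell\lesssim\log(2k)+L-\ell$. Hence the first $L$ phases have total expected charge $O(k'b_L)$.

With $N=\lceil\sqrt{mT}/s\rceil$, the last phase has expected charge at most
$$
12Ns+T\Big(20\varepsilon_{L+1}+\frac{12m}{Ns}\Big)\lesssim\sqrt{mT}+T\varepsilon_L.
$$
Charges are nonnegative, so Lemmas A.3 and A.4 bound the regret by $O(k'b_L+\sqrt{mT}+T\varepsilon_L)$.

Let $\bar\varepsilon=\min\{(k'/T)^{1/3},\,m^{1/4}\sqrt{k'/T}\}$. If $\bar\varepsilon\ge1$, the theorem follows from the trivial bound $2T$. Otherwise take $L=\lceil\log_2(1/\bar\varepsilon)\rceil$. Then $\varepsilon_L\le\bar\varepsilon$ and $k'b_L\le4T\bar\varepsilon$, which completes the proof. ∎

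## B Simple Regret Proof for HALVE

*Proof of Theorem 3.4.* With $L$ phases, NORM uses at most $C\sum_{\ell\le L}(1+L-\ell)4^\ell\le C_04^L$ rounds, for a universal constant $C_0$. Given $n>0$, take the largest $L\ge1$ with $C_04^L\le n$. If there is none, take $L=0$, so that NORM returns $0$ without playing. Lemma A.3 gives
$$
\mathbb E|r_i-\rho_i|\le12\varepsilon_L\lesssim1/\sqrt n.
$$
Since $|I_j|\le k2^{-j}$, step 2 of HALVE uses at most $\frac T8\sum_j(3/4)^j=T/2$ rounds. The total is therefore at most $T$.

Condition on $I_j$. Let $i^\star$ be its best group, and let $e_i$ be the absolute error of group $i$ in stage $j$. If $i^\star$ is removed, every surviving group has $\rho_i\ge\rho_{i^\star}-e_{i^\star}-e_i$. At least a third of the groups survive. So in all cases
$$
\max_{i\in I_j}\rho_i-\max_{i\in I_{j+1}}\rho_i\le e_{i^\star}+\frac3{|I_j|}\sum_{i\in I_j}e_i.
$$
The right side has expectation $O(1/\sqrt{n_j})$, and these terms sum to $O(\sqrt{k/T})$. By Lemmas A.1 and A.2, the recommendation loses a further $2\sqrt{6m/T}$ at most in expectation. ∎

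## C Lower Bounds

### C.1 An information bound

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance $H$ dominates total variation and does not increase under measurable maps. By Cauchy–Schwarz,
$$
|\mathbb E_Pf-\mathbb E_Qf|\le H(P,Q)\sqrt{2\mathbb E_Pf^2+2\mathbb E_Qf^2}.\tag{2}
$$
We also use subadditivity (Foster et al., 2024, following Jayram, 2009). If $P,Q$ are laws of a sequence $(Y_1,\dots,Y_T)$ with conditional kernels $P_t,Q_t$, then for a universal constant $C$,
$$
H^2(P,Q)\le C\,\mathbb E_P\sum_{t=1}^TH^2\big(P_t(\cdot\mid Y_{<t}),Q_t(\cdot\mid Y_{<t})\big).\tag{3}
$$

Call a random vector $W\in\mathbb R^D$ *smooth* if it has a symmetric, compactly supported density $p$, the function $\sqrt p$ is Lipschitz, and $\int(\partial_e\sqrt p)^2\le3$ for every unit vector $e$.

**Lemma C.1.** *Let $W$ be smooth and let $B\in\mathbb R^{d\times D}$ have rank $d$. Let $P_\mu$ be the law of the learner's random seed and observations when $\theta_t=\mu+BW_t$, for independent copies $W_t$ of $W$. Then*
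$$
H^2(P_\mu,P_{\mu'})\le C\,\mathbb E_\mu\sum_{t:\,a_t\ne0}\frac{(a_t^\top(\mu'-\mu))^2}{\|B^\top a_t\|^2}.
$$

*Proof.* Integrating the derivative of $\sqrt p$ along a segment shows that the laws of $W$ and $W+v$ satisfy $H^2\le3\|v\|^2$. For $a\ne0$, take
$$
v=\frac{a^\top(\mu'-\mu)}{\|B^\top a\|^2}\,B^\top a.
$$
The map $x\mapsto a^\top(\mu+Bx)$ sends $W$ to the reward under $\mu$, and $W+v$ to the reward under $\mu'$. This bounds the squared distance in one round by $3\|v\|^2$. The action $a=0$ contributes nothing. Apply (3). ∎

### C.2 Proof of Theorem 4.1

Let $h(x)=\max_{a\in\mathcal A}a^\top x$ and $\bar h(x)=\max_{a\in\mathcal A}|a^\top x|$. Since $\mathcal A$ is normalized, $\bar h$ is a $1$-Lipschitz norm and $w\ge1$.

**The noise.** Let $\varphi$ be the standard Gaussian density, and define
$$
\chi(x)=\min\{1,(2w+1-\bar h(x))_+\},\qquad p=\varphi\chi^2/Z,
$$
where $Z$ is the normalizing constant. By Markov's inequality, $Z\ge\mathbb P(\bar h(g)\le2w)\ge3/4$. For a unit vector $e$,
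$$
\int(\partial_e\sqrt p)^2\le\frac43\,\mathbb E\Big(\frac{|e^\top g|}2+1\Big)^2\le3.
$$
Thus $W\sim p$ is smooth, and $\bar h(W)\le3w$. Take $\theta_t=\mu+W_t/(6w)$. This has mean $\mu$, and it is admissible whenever $\bar h(\mu)\le1/2$. With $u_t=u(a_t)$, Lemma C.1 gives
$$
H^2(P_\mu,P_{\mu'})\le Cw^2\,\mathbb E_\mu\sum_t(u_t^\top(\mu'-\mu))^2.\tag{4}
$$
Fix a learner with worst-case simple regret $S$. Extend it arbitrarily to rewards outside $[-1,1]$, so that $P_\mu$ is defined for every $\mu$.

**The term $\sqrt d/w$.** Let $b\sim\pi$ and $\mu=\varepsilon b$, with $\varepsilon\le1/2$. This instance is admissible and has optimal value $\varepsilon$. Since $\mathbb E_bbb^\top=I/d$, we have
$$
\mathbb E_b\mathbb E_0[\hat a^\top b]\le\frac1{\sqrt d},\qquad\mathbb E_bH^2(P_0,P_{\varepsilon b})\le\frac{Cw^2\varepsilon^2T}d,
$$
where the second bound is by (4). Applying (2) to $f=\hat a^\top b$, and using $d\ge2$, we get
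$$
S\ge\varepsilon\Big(1-\frac1{\sqrt2}-Cw\varepsilon\sqrt{T/d}\Big).
$$
Taking $\varepsilon=c\min\{1,\sqrt d/(w\sqrt T)\}$ gives $S\gtrsim\min\{1,\sqrt d/(w\sqrt T)\}$. This proves the theorem when $w<8$, so assume $w\ge8$.

**The term $w$.** Let $o_1,\dots,o_d$ be a uniformly random orthonormal basis, let $\xi$ be uniform on $\{\pm1\}^d$, and set
$$
x=\sum_j\xi_jo_j,\qquad\mu=\frac{\varepsilon x}{32w},\qquad\varepsilon\le1.
$$
The instance is admissible when $\bar h(x)\le16w$.

We first bound the optimal value. The vector $x$ is uniform on the sphere of radius $\sqrt d$. Writing $g$ in polar coordinates gives $\mathbb E\bar h(x)^2=w^2$ and $\mathbb E\bar h(x)\ge\mathbb E\bar h(g)$. By the Gaussian Poincaré inequality, $\operatorname{Var}\bar h(g)\le1$, so $\mathbb E\bar h(g)\ge w-1$. For any fixed $a_0\in\mathcal A$, we have $\bar h(x)\le|a_0^\top x|+h(x)+h(-x)$ and $\mathbb E|a_0^\top x|\le1$. Therefore
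$$
\mathbb Eh(x)\ge\frac{w-2}2\ge\frac{3w}8.
$$

Next we bound the learner's value. Fix the basis, and let $\xi^j$ be $\xi$ with its $j$-th sign flipped. By (4), $\sum_jH^2(P_\xi,P_{\xi^j})\le C\varepsilon^2T$. Let $f_j=o_j^\top\hat a$, so that $\sum_jf_j^2\le1$. By (2) and Cauchy–Schwarz,
$$
\mathbb E[\hat a^\top x]=\frac12\,\mathbb E\sum_j\xi_j\big(\mathbb E_{P_\xi}f_j-\mathbb E_{P_{\xi^j}}f_j\big)\le\Big(\mathbb E\sum_jH^2(P_\xi,P_{\xi^j})\Big)^{1/2}\le C\varepsilon\sqrt T.
$$

Finally, we discard the event $\bar h(x)>16w$. Since $h(x)-\hat a^\top x\le2\bar h(x)$, this event contributes at most $2w^2/(16w)=w/8$ to $\mathbb E[h(x)-\hat a^\top x]$. Hence
$$
S\ge\frac\varepsilon{32w}\Big(\frac w4-C\varepsilon\sqrt T\Big).
$$
Taking $\varepsilon=c\min\{1,w/\sqrt T\}$ completes the proof. ∎

### C.3 Proof of Theorem 4.4

For $\mathcal G_{k,m}$ we have $w^2\ge m$. Theorem 4.1 therefore gives $R_T^\star\gtrsim\min\{T,\sqrt{mT}\}\ge\sqrt T$.

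Fix a learner, and let $R$ be the larger of $\sqrt T$ and its worst-case regret. By the preceding bound, $R$ is within a constant factor of that regret. It remains to show that
$$
R\gtrsim\min\{T,\ k^{1/3}T^{2/3},\ m^{1/4}\sqrt{kT}\}.\tag{5}
$$
Let $n=m-1$. For a small universal constant $\gamma\le1/4$, chosen below, set
$$
\varepsilon=\frac{16R}T,\qquad M=\frac\gamma{\varepsilon^2},\qquad\tau^2=\gamma\min\Big\{\frac kR,\ \sqrt{\frac kT},\ \frac1n\Big\}.
$$
We may assume $\varepsilon\le1/4$ and $\varepsilon^2R/k\le\gamma$, since otherwise (5) holds. Also $M\le T/2$, because $R\ge\sqrt T$.

**The instances.** Let $W_0$, $W_i$ and $W_{ij}$, for $i\in[k]$ and $j\in[n]$, be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. Together they form a smooth vector, since $\int(\partial_e\sqrt p)^2=\pi^2/4$ for every unit $e$. For $\xi\in\{\pm1\}^{k\times n}$, instance $\xi$ has
$$
\theta^{(i)}=\frac14v_i+\frac18\Big(W_0+W_i,\frac{W_{i1}}{\sqrt n},\dots,\frac{W_{in}}{\sqrt n}\Big),\qquad v_i=\big(\sqrt{1-n\tau^2},\,\tau\xi_{i1},\dots,\tau\xi_{in}\big).
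$$
Each $v_i$ is a unit vector. Instance $(\xi,i)$ adds $\varepsilon$ to the first coordinate of group $i$. All these instances are admissible, since in each group the mean and the noise both have norm at most $1/2$.

Write group $i$ of an action as $a^{(i)}=(x_i,y_i)\in\mathbb R\times\mathbb R^n$, and let $\lambda_i=\|a^{(i)}\|$. The denominator in Lemma C.1 is $V(a)/64$, where
$$
V(a)=\Big(\sum_ix_i\Big)^2+\sum_ix_i^2+\frac1n\sum_i\|y_i\|^2.
$$
We add a subscript $t$ for round $t$, and interpret $0/0$ as $0$. For $b=\pm1$, define
$$
\Lambda_i=\sum_t\lambda_{ti},\qquad D_{ij}(b)=\sum_t\frac{(y_{tij}-\lambda_{ti}\tau b)^2}{\lambda_{ti}}.
$$

**Consequences of low regret.** Under instance $\xi$, since $\sum_i\lambda_i\le1$,
$$
\Delta_a\ge\frac14\sum_i\big(\lambda_i-v_i^\top a^{(i)}\big)=\frac18\sum_i\frac{\|a^{(i)}-\lambda_iv_i\|^2}{\lambda_i}.
$$
Call round $t$ *costly* if $\sum_ix_{ti}<1/4$. Since $\tau\sqrt n\le1/2$, such a round has mean reward at most $\frac14(\frac14+\frac12)$, and hence gap at least $1/16$. It follows that
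$$
\mathbb E_\xi\sum_{i,j}D_{ij}(\xi_{ij})\le8R,\qquad\mathbb E_\xi[\text{number of costly rounds}]\le16R.\tag{6}
$$
Every round that is not costly has $V(a_t)\ge1/16$.

Under instance $(\xi,i)$, group $i$ has value at least $1/4+\varepsilon/2$, so $\Delta_a\ge(1-\lambda_i)\varepsilon/2$. Since $M\le T/2$,
$$
P_{\xi,i}(\Lambda_i\le M)\le\frac{4R}{\varepsilon T}=\frac14.\tag{7}
$$

**Step 1: many groups receive large weight.** Fix $\xi$ and $i$. Modify the learner so that it switches permanently to the action $0$ just before the running sum of $\lambda_{ti}$ would exceed $M$. It never switches exactly when the original learner has $\Lambda_i\le M$.

Apply Lemma C.1 to the modified learner. Using $x_{ti}^2\le\lambda_{ti}$ on the rounds that are not costly, we get
$$
\big(P_\xi(\Lambda_i\le M)-P_{\xi,i}(\Lambda_i\le M)\big)^2\le C\varepsilon^2\Big(16M+\mathbb E_\xi\sum_{t\text{ costly}}\frac{x_{ti}^2}{V(a_t)}\Big).
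$$
The last sum may be taken over the original learner's rounds, since this only adds nonnegative terms. We have $\sum_ix_{ti}^2\le V(a_t)$. So by (6), the average over $i$ of the right side is at most $C(\gamma+\varepsilon^2R/k)\le2C\gamma$. For small $\gamma$, combining this with (7) gives
$$
\frac1k\sum_iP_\xi(\Lambda_i>M)\ge\frac12\qquad\text{for every }\xi.\tag{8}
$$

**Step 2: most signs are not learned.** Let $\xi^{ij}$ be $\xi$ with entry $(i,j)$ flipped. By Lemma C.1,
$$
H^2(P_\xi,P_{\xi^{ij}})\le C\tau^2\,\mathbb E_\xi\sum_t\frac{y_{tij}^2}{V(a_t)}.
$$
On costly rounds we use $\sum_{i,j}y_{tij}^2\le nV(a_t)$. On the other rounds we use $V(a_t)\ge1/16$ and
$$
y_{tij}^2\le\frac{2(y_{tij}-\lambda_{ti}\tau\xi_{ij})^2}{\lambda_{ti}}+2\lambda_{ti}\tau^2.
$$
Together with (6), these give
$$
\frac1{kn}\sum_{i,j}H^2(P_\xi,P_{\xi^{ij}})\le C\Big(\frac{\tau^2R}k+\frac{\tau^4T}k\Big)\le2C\gamma.
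$$
For small $\gamma$, the average of $H(P_\xi,P_{\xi^{ij}})$ over $(i,j)$ is therefore at most $1/4$.

**Step 3: the regret.** On every history, $D_{ij}(1)+D_{ij}(-1)\ge2\tau^2\Lambda_i$. So if $\Lambda_i>M$, at least one of these two statistics is at least $\tau^2M$. Consequently,
$$
P_\xi\big(D_{ij}(\xi_{ij})\ge\tau^2M\big)+P_{\xi^{ij}}\big(D_{ij}(-\xi_{ij})\ge\tau^2M\big)\ge P_\xi(\Lambda_i>M)-H(P_\xi,P_{\xi^{ij}}).
$$
Average over $\xi,i,j$. The two terms on the left have equal averages. By (8) and Step 2, the right side has average at least $1/4$. Hence (6) gives $8R\ge kn\tau^2M/8$. Substituting the values of $M$ and $\tau$, we obtain
$$
R^3\gtrsim kT^2\min\Big\{\frac{nk}R,\ n\sqrt{\frac kT},\ 1\Big\}.
$$
According to which term attains the minimum, $R$ is at least a constant times $n^{1/4}\sqrt{kT}$, $n^{1/3}\sqrt{kT}$ or $k^{1/3}T^{2/3}$. Since $n\ge m/2$, each case implies (5). ∎
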